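# UNBOUNDED MEMORY IN THE AVERAGED NONMONOTONE LINE SEARCH AND THE CONVERGENCE OF GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search of Zhang and Hager compares each new function value with a weighted average of the earlier ones. The total weight $Q_k$ measures its memory, and we ask how fast $Q_k$ may grow. We consider bounded iterates of the gradient method, with stepsizes in a compact subinterval of $(0,\infty)$. The cost function is real analytic or, more generally, has a locally Lipschitz Hessian and satisfies a two-sided Kurdyka–Łojasiewicz inequality. We prove that the gradients tend to zero for all weights, including the plain mean. If $Q_k=o(k)$, the iterates converge, with the same sublinear Łojasiewicz rates as in a monotone method, although their path can have infinite length. If $Q_k$ grows linearly and the sufficient decrease parameter is small, the iterates can fail to converge for a quartic polynomial.

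**Key words.** nonmonotone line search, gradient method, Łojasiewicz inequality, unconstrained optimization

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function, to be minimized by an iteration

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k. \tag{1.1}$$

Write $f_k=f(\mathbf x_k)$ and $\mathbf g_k=\nabla f(\mathbf x_k)$, a column vector. A nonmonotone line search with parameter $\delta\in(0,1)$ requires that

$$f_{k+1}\le C_k+\delta\alpha_k\mathbf g_k^{\mathsf T}\mathbf d_k. \tag{1.2}$$

Grippo, Lampariello, and Lucidi [8] take $C_k$ to be the largest recent function value. Zhang and Hager [17] choose weights $\eta_k\in[0,1]$ and put $Q_0=1$, $C_0=f_0$, and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=C_k-\frac{C_k-f_{k+1}}{Q_{k+1}}. \tag{1.3}$$

Their *Wolfe steps* satisfy (1.2) and $\mathbf g_{k+1}^{\mathsf T}\mathbf d_k\ge\sigma\mathbf g_k^{\mathsf T}\mathbf d_k$, where $\delta<\sigma<1$. Their *Armijo step* is the largest number $\bar\alpha_k\rho^h\le\mu$, $h\in\mathbb Z$, satisfying (1.2), where $\rho>1$ and $\bar\alpha_k>0$ is any trial step. We call $Q_k$ the *memory*. It equals $1$ in the monotone search, and it equals $k+1$ when $\eta_k\equiv1$, so that $C_k$ is the plain mean of $f_0,\dots,f_k$.

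Two results of [17] make opposite demands on the weights. Theorem 2.2 there gives $\mathbf g_k\to\mathbf 0$ when $\sup\eta_k<1$, but only $\liminf\|\mathbf g_k\|=0$ otherwise. Theorem 3.2 there shows the advantage of averaging over the maximum. For strongly convex $f$, bounded steps, and gradient-related directions, an R-linearly convergent iteration eventually passes the test (1.2), provided $\inf\eta_k$ exceeds its convergence ratio. This ratio is usually unknown. The proof bounds $C_k-\min f$ below by a multiple of $\eta_0\cdots\eta_{k-1}/(k+1)$, so positive weights with $\eta_k\to1$ serve for all ratios at once. But then $Q_k\to\infty$.

*Can the gradient method use such weights and still converge as a monotone method does?*

For monotone methods, convergence of the iterates follows from the Łojasiewicz inequality [1, 3]. The results closest to our question are those of Qian, Tao, Pan, and Qi [14] and Kanzow and Lehmann [9], who extend this theory to the averaged search. They allow nonsmooth functions, but require bounded memory. The corresponding results for the maximum [11, 15] use a fixed window. Grapiglia and Sachs [7] allow the slack $C_k-f_k$ to be nonsummable, and bound the time needed to find one small gradient.

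The convergence proofs in [9, 11, 14, 15] show that the path has finite length. We will see that this can be false once $Q_k$ grows like a positive power of $k$. Nevertheless, for bounded gradient iterations with safeguarded steps, and for a class of functions containing the analytic ones, we prove the following:

- For all weights, $\mathbf g_k\to\mathbf 0$ and $f_k$ converges (Theorem 2.3). For analytic $f$ the rate is polynomial (Corollary 3.3).
- If $Q_k=o(k)$, then $\mathbf x_k$ converges, and the sublinear rates of the monotone theory hold with unchanged exponents (Theorem 3.2).
- If $\liminf Q_k/k\ge100\delta$, then $\mathbf x_k$ need not converge (Theorem 4.2).

For example, take $\eta_k=1-(k+2)^{-p}$, $p>0$, and the value $\delta=10^{-4}$ used in [17]. By induction, $Q_k\le(k+2)^p$, while $Q_k\ge(k+2)/2$ if $p\ge1$. Hence, in our setting, convergence of the iterates is guaranteed exactly when $p<1$.

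The proofs replace $\mathbf x_k$ by a nearby point, obtained by a Newton correction in the directions of large curvature. Whatever the safeguarded stepsizes are, these points descend up to an error $O(\|\mathbf g_k\|^4)$. The idea of separating oscillation across a valley from a quadratically small drift along it comes from work on the edge of stability [2, 5, 13], and such oscillation is observed for the averaged search in [6]. Our construction needs neither a manifold of minimizers nor a spectral gap. Łojasiewicz arguments without finite length also occur in stochastic approximation [16], where the oscillation is due to noise.

We will use the following facts, the first of which is in [17, Lemma 1.1].

**LEMMA 1.1.** *If (1.2) and (1.3) hold, $\mathbf g_k^{\mathsf T}\mathbf d_k\le0$, and $f_k$ is bounded below, then $f_k\le C_k$, the $C_k$ are nonincreasing, and*

$$f^*:=\lim_{k\to\infty}C_k=\limsup_{k\to\infty}f_k .$$

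*Proof.* Since $f_{k+1}\le C_k$ and $Q_{k+1}\ge1$, (1.3) gives $f_{k+1}\le C_{k+1}\le C_k$. Thus $C_k$ converges and $\sum(C_k-f_{k+1})/Q_{k+1}<\infty$. Since $Q_{k+1}\le k+2$, we have $\liminf(C_k-f_{k+1})=0$. ∎

Section 2 constructs the corrected points and treats the gradients. Section 3 treats the iterates and the rates. Section 4 contains the examples.

## 2. Global convergence

Our hypotheses are the following.

**Step Assumption.** The iterates are bounded, $0<a\le\alpha_k\le\mu$ for all $k$, and $\mathbf d_k=-\mathbf P(\mathbf x_k)\mathbf g_k$, where $\mathbf P$ is a locally Lipschitz map from $\mathbb R^n$ to the symmetric positive definite matrices.

The case $\mathbf P=\mathbf I$ includes the safeguarded Barzilai–Borwein method. Quasi-Newton directions such as L-BFGS are not covered. Under (1.2), the iterates are bounded whenever the level set $\{f\le f_0\}$ is. For Wolfe or Armijo steps, the lower bound $a$ follows from the other hypotheses by [17, Lemma 2.1].

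**Function Assumption.** The Hessian of $f$ is locally Lipschitz. For each compact set $X$ and each $v\in\mathbb R$, there are $\bar t>0$ and a nondecreasing function $\omega:(0,\bar t\,]\to(0,\infty)$ with $\int_0^{\bar t}dt/\omega(t)<\infty$ such that

$$\|\nabla f(\mathbf x)\|\ge\omega(|f(\mathbf x)-v|)\quad\text{if }\mathbf x\in X\text{ and }0<|f(\mathbf x)-v|\le\bar t. \tag{2.1}$$

By the Łojasiewicz inequality [12] and compactness, this holds for real analytic $f$, with $\omega(t)=ct^\theta$ and $\theta\in[1/2,1)$. Inequality (2.1) also holds for each $C^1$ function definable in an o-minimal structure, by Kurdyka's inequality [4, 10] applied to $f$ and $-f$.

Throughout, $e_k=\|\mathbf g_k\|^2$. The first lemma does not use the line search.

**LEMMA 2.1.** *Suppose that $\nabla^2f$ is locally Lipschitz and the step assumption holds. There are a bounded sequence $\mathbf z_k$ and constants $c_0,K>0$ such that, with $F_k=f(\mathbf z_k)$ and $h_k=\|\nabla f(\mathbf z_k)\|$,*

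$$e_{k+1}\le Ke_k,\qquad\|\mathbf z_k-\mathbf x_k\|^2\le Ke_k,\qquad0\le f_k-F_k\le Ke_k, \tag{2.2}$$

$$\|\mathbf z_{k+1}-\mathbf z_k\|\le K(h_k+e_k), \tag{2.3}$$

$$F_{k+1}\le F_k-c_0h_k^2+Ke_k^2. \tag{2.4}$$

*Proof.* Define the Lipschitz function

$$\psi(\lambda)=\begin{cases}0,&\lambda\le0,\\ \mu^2\lambda,&0\le\lambda\le1/\mu,\\ 1/\lambda,&\lambda\ge1/\mu.\end{cases}$$

Then $0\le\psi\le\mu$ and $0\le\lambda\psi(\lambda)\le1$. On a closed ball containing all points within distance $1$ of the iterates, set

$$\mathbf H=\nabla^2f,\qquad\mathbf R=\mathbf P^{1/2},\qquad\mathbf A=\mathbf{RHR},\qquad\mathbf M=\mathbf R\,\psi(\mathbf A)\,\mathbf R.$$

These maps are Lipschitz on the ball. Indeed, if symmetric matrices $\mathbf A$ and $\mathbf B$ have orthonormal eigenvectors $\mathbf a_i$, $\mathbf b_j$ and eigenvalues $\lambda_i$, $\lambda_j'$, then

$$\|\psi(\mathbf A)-\psi(\mathbf B)\|_F^2=\sum_{i,j}(\psi(\lambda_i)-\psi(\lambda_j'))^2(\mathbf a_i^{\mathsf T}\mathbf b_j)^2\le\mu^4\|\mathbf A-\mathbf B\|_F^2.$$

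The same argument applies to the square root of uniformly positive definite matrices.

Let $\mathbf z_k=\mathbf x_k-\mathbf s_k$, where $\mathbf s_k=\mathbf M(\mathbf x_k)\mathbf g_k$ if $\|\mathbf g_k\|\le\zeta$, and $\mathbf s_k=\mathbf 0$ otherwise. The constant $\zeta>0$ is small enough that $\|\mathbf s_k\|\le1$. Both $\mathbf s_k$ and $\mathbf x_{k+1}-\mathbf x_k$ are $O(\|\mathbf g_k\|)$, which gives the upper bounds in (2.2).

From now on the matrices are evaluated at $\mathbf x_k$, and $\mathbf w=\mathbf R\mathbf g_k$. If $\|\mathbf g_k\|\le\zeta$, Taylor's formula gives

$$f_k-F_k=\mathbf w^{\mathsf T}\psi(\mathbf A)\mathbf w-\tfrac12\mathbf w^{\mathsf T}\psi(\mathbf A)\mathbf A\psi(\mathbf A)\mathbf w+O(\|\mathbf s_k\|^3)\ge\tfrac12\mathbf w^{\mathsf T}\psi(\mathbf A)\mathbf w-O(\|\mathbf s_k\|^3).$$

Since $\|\mathbf s_k\|^2\le\mu\|\mathbf R\|^2\,\mathbf w^{\mathsf T}\psi(\mathbf A)\mathbf w$, the right side is nonnegative when $\zeta$ is small. This proves (2.2). For (2.3) and (2.4) there are two cases.

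*Case 1.* $\|\mathbf g_k\|\le\zeta$ and $\|\mathbf g_{k+1}\|\le\zeta$. Put $\mathbf p=(\mathbf I-\mathbf A\psi(\mathbf A))\mathbf w$. We have

$$\mathbf x_{k+1}-\mathbf x_k=-\alpha_k\mathbf{Rw},\qquad\mathbf g_{k+1}=\mathbf g_k-\alpha_k\mathbf{HRw}+O(e_k),$$

$$\mathbf M(\mathbf x_{k+1})=\mathbf M+O(\|\mathbf g_k\|),\qquad\nabla f(\mathbf z_k)=\mathbf g_k-\mathbf H\mathbf s_k+O(e_k).$$

It follows that

$$\mathbf z_{k+1}-\mathbf z_k=-\alpha_k\mathbf{Rp}+O(e_k),\qquad\mathbf R\nabla f(\mathbf z_k)=\mathbf p+O(e_k), \tag{2.5}$$

which gives (2.3). On the segment from $\mathbf z_k$ to $\mathbf z_{k+1}$ the Hessian is $\mathbf H+O(\|\mathbf g_k\|)$. Also, $\|\mathbf g_k\|\|\mathbf p\|^2=O(e_k\|\mathbf p\|)$. Hence

$$F_{k+1}-F_k=-\alpha_k\|\mathbf p\|^2+\tfrac12\alpha_k^2\,\mathbf p^{\mathsf T}\mathbf{Ap}+O(e_k\|\mathbf p\|+e_k^2).$$

Since $1-\lambda\psi(\lambda)$ vanishes for $\lambda\ge1/\mu$, we have $\alpha_k\mathbf p^{\mathsf T}\mathbf{Ap}\le\|\mathbf p\|^2$. By Young's inequality,

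$$F_{k+1}-F_k\le-\tfrac a4\|\mathbf p\|^2+O(e_k^2).$$

Finally, $h_k^2=O(\|\mathbf p\|^2+e_k^2)$ by (2.5), and (2.4) follows.

*Case 2.* One of the two gradient norms exceeds $\zeta$. By (2.2), $e_k$ is bounded away from zero over all such $k$. Since $\mathbf z_k$, $F_k$, and $h_k$ are bounded, (2.3) and (2.4) hold after $K$ is increased. ∎

*For the rest of sections 2 and 3, the step and function assumptions and (1.2) are in force, and $C_k$ is given by (1.3) unless stated otherwise.* In the lemmas and proofs we subtract a constant from $f$ so that $f^*=0$; thus $C_k\downarrow0$. We take $\omega$ from (2.1), with $v=0$ and $X$ containing every $\mathbf z_k$.

By (1.2) and the step assumption, $f_{k+1}\le C_k-\beta e_k$ for some $\beta>0$. Therefore (2.2) gives

$$\beta e_k\le C_k-F_{k+1}. \tag{2.6}$$

It also gives $f_{k+1}-F_{k+1}\le K^2e_k\le(K^2/\beta)(C_k-f_{k+1})$, that is,

$$f_{k+1}\le(1-\kappa)C_k+\kappa F_{k+1},\qquad\kappa=\frac{\beta}{\beta+K^2}. \tag{2.7}$$

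The next lemma shows that the error in (2.4) cannot carry $F_k$ upward through a level $\pm\epsilon/2$ or $-\epsilon$ once $C_k\le\epsilon$.

**LEMMA 2.2.** *There is $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$, $C_k\le\epsilon$, and $F_{k+1}\ge-\epsilon$, then $F_{k+1}\le F_k+\epsilon/4$. If in addition $|F_k|\ge\epsilon/4$, then*

$$F_{k+1}\le F_k-\tfrac12c_0\,\omega(\epsilon/4)^2. \tag{2.8}$$

*Proof.* Since $\omega$ is nondecreasing, $t/\omega(t)\le\int_0^t1/\omega\to0$ as $t\to0$. We can therefore choose $\epsilon_0\le\bar t/2$ so that

$$4K\epsilon^2/\beta^2\le\min\{\epsilon/4,\ \tfrac12c_0\,\omega(\epsilon/4)^2\}\quad\text{for }0<\epsilon\le\epsilon_0.$$

By (2.6), $e_k\le2\epsilon/\beta$, so (2.4) gives the first assertion. In particular, $-2\epsilon\le F_k\le f_k\le C_k\le\epsilon$. If $|F_k|\ge\epsilon/4$, then $h_k\ge\omega(\epsilon/4)$ by (2.1), and (2.4) gives (2.8). ∎

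**THEOREM 2.3.** *Suppose that the step and function assumptions, (1.2), and (1.3) hold, with arbitrary weights $\eta_k\in[0,1]$. Then for all sufficiently large $k$,*

$$|f_k-f^*|\le C_k-f^*,\qquad\|\mathbf g_k\|^2\le\frac2\beta\,(C_k-f^*). \tag{2.9}$$

*In particular, $f_k\to f^*$ and $\mathbf g_k\to\mathbf 0$.*

*Proof.* We claim that

$$-C_k\le F_k\le f_k\le C_k\quad\text{whenever }C_k<\epsilon_0. \tag{2.10}$$

Only the first inequality needs proof. If it fails, choose $\epsilon$ with $C_k<\epsilon\le\min\{\epsilon_0,-F_k\}$. Then $F_j\le-\epsilon$ for all $j\ge k$, because $F_j\le-\epsilon<F_{j+1}$ would contradict (2.8). Since $C_j\to0$, (2.7) yields $\limsup f_j\le-\kappa\epsilon<0$, contrary to Lemma 1.1.

This proves (2.10). By (2.6), $\beta e_k\le C_k+C_{k+1}\le2C_k$. ∎

## 3. Convergence of the iterates

We first show that the function values fall a fixed fraction below the current reference value in a time that does not depend on the memory.

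**LEMMA 3.1.** *Let $0<\epsilon\le\epsilon_0$ and $C_k\le\epsilon$. Then $f_j\le(1-\kappa/2)\epsilon$ for every $j\ge k+T(\epsilon)$, where*

$$T(\epsilon)=\left\lceil\frac{\epsilon}{c_0\,\omega(\epsilon/4)^2}\right\rceil.$$

*Proof.* If $i\ge k$ and $F_{i+1}>\epsilon/2$, Lemma 2.2 gives first $F_i>\epsilon/4$, and then $F_i\ge F_{i+1}+\frac12c_0\,\omega(\epsilon/4)^2$. Suppose that $F_j>\epsilon/2$ for some $j\ge k+T(\epsilon)$. Backward induction gives $F_k>\epsilon\ge C_k$, which is impossible. Hence $F_j\le\epsilon/2$, and (2.7) completes the proof. ∎

**THEOREM 3.2.** *Suppose that the hypotheses of Theorem 2.3 hold and $Q_k=o(k)$. Then $\mathbf x_k$ converges to a stationary point $\mathbf x^*$. If $\|\nabla f(\mathbf x)\|\ge c|f(\mathbf x)-f^*|^\theta$ near $\mathbf x^*$, with $c>0$ and $\theta\in(1/2,1)$, then*

$$|f_k-f^*|=O\big(k^{-1/(2\theta-1)}\big),\qquad\|\mathbf x_k-\mathbf x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big). \tag{3.1}$$

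*Proof.* Let $q=1-\kappa/4$ and $\epsilon_i=q^i\epsilon_0$. We construct indices $k_i$ with $C_{k_i}\le\epsilon_i$.

Given $k_i$, put $l_i=k_i+T(\epsilon_i)$ and $D=(1-\kappa/2)\epsilon_i$. By Lemma 3.1 and (1.3),

$$C_{j+1}-D\le(1-1/Q_{j+1})(C_j-D)\quad\text{for }j\ge l_i.$$

Since $C_{l_i}-D\le\kappa\epsilon_i/2$, it follows that

$$C_m\le\epsilon_{i+1}\quad\text{whenever}\quad\sum_{j=l_i+1}^m\frac1{Q_j}\ge1. \tag{3.2}$$

Fix $\nu\in(0,1/2]$ with $(1+2\nu)q<1$. Choose $k_0$ so that $C_{k_0}<\epsilon_0$ and $Q_j\le\nu j$ for $j\ge k_0$. With $N=\lceil2\nu l_i\rceil$ and $m=l_i+N$, the sum in (3.2) is at least $N/(\nu(l_i+N))\ge1$. We may therefore take $k_{i+1}=l_i+\lceil2\nu l_i\rceil$, so that

$$k_{i+1}\le(1+2\nu)(k_i+T(\epsilon_i))+1. \tag{3.3}$$

Let $b_i=\sqrt{k_i\epsilon_i}$. By (3.3),

$$b_{i+1}\le\sqrt{(1+2\nu)q}\;b_i+O\!\left(\frac{\epsilon_i}{\omega(\epsilon_i/4)}+\sqrt{\epsilon_i}\right).$$

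The last term is summable, because

$$\frac{(1-q)\epsilon_i}{4\,\omega(\epsilon_i/4)}\le\int_{\epsilon_{i+1}/4}^{\epsilon_i/4}\frac{dt}{\omega(t)}.$$

Hence $\sum b_i<\infty$.

For $k_i\le j\le k_{i+1}$, (2.9) and (2.10) give $|F_j|\le\epsilon_i$ and $e_j\le2\epsilon_i/\beta$. Summing (2.4), we obtain

$$\sum_{j=k_i}^{k_{i+1}-1}h_j^2=O(\epsilon_i+k_{i+1}\epsilon_i^2).$$

By (2.3) and the Cauchy–Schwarz inequality,

$$\sum_{j=k_i}^{k_{i+1}-1}\|\mathbf z_{j+1}-\mathbf z_j\|=O\big(\sqrt{k_{i+1}\epsilon_i}+k_{i+1}\epsilon_i\big)=O(b_{i+1}). \tag{3.4}$$

Thus the sequence $\mathbf z_k$ has finite length and converges to some $\mathbf x^*$. By (2.2) and Theorem 2.3, $\mathbf x_k\to\mathbf x^*$ and $\nabla f(\mathbf x^*)=\mathbf 0$.

For the rates, observe that (2.1) was used only at points $\mathbf z_k$ with $k\ge k_0$. We may now repeat the argument with $\omega(t)=ct^\theta$, a corresponding $\epsilon_0$, and a larger $k_0$. This time choose $\nu$ so that also $1+2\nu<q^{1-2\theta}$. Since $T(\epsilon_i)=O(\epsilon_i^{1-2\theta})$, (3.3) gives

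$$k_i=O(\epsilon_i^{1-2\theta}),\qquad b_i=O(\epsilon_i^{1-\theta}).$$

If $k_i\le k<k_{i+1}$, then $|f_k|\le\epsilon_i=O(k^{-1/(2\theta-1)})$. By (2.2) and (3.4),

$$\|\mathbf x_k-\mathbf x^*\|=O\Big(\sqrt{\epsilon_i}+\sum_{j>i}b_j\Big)=O(\epsilon_i^{1-\theta}).$$

This proves (3.1). ∎

The exponents in (3.1) are those known for monotone methods [3] and for bounded memory [14]. With no restriction on the memory, we still obtain a rate for the gradients.

**COROLLARY 3.3.** *Under the hypotheses of Theorem 2.3, if $f$ is real analytic, then $|f_k-f^*|+\|\mathbf g_k\|^2=O(k^{-s})$ for some $s>0$.*

*Proof.* Since $Q_j\le j+1$, the sum in (3.2) is at least $\log3$ when $m=3l_i+4$. Take this $m$ as $k_{i+1}$. For analytic $f$ we have $T(\epsilon_i)=O(q^{-i})$, and $q^{-1}\le4/3$, so $k_i=O(4^i)$. Hence $C_k=O(k^{-s})$ with $s=\log_4(1/q)$, and (2.9) applies. ∎

The same arguments cover the maximum over a growing window.

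**COROLLARY 3.4.** *Replace (1.3) by $C_k=\max_{0\le j\le m_k}f_{k-j}$, where $m_0=0$ and $0\le m_{k+1}\le m_k+1$. Then Theorem 2.3 holds if $k-m_k\to\infty$, and Theorem 3.2 holds with $m_k=o(k)$ in place of $Q_k=o(k)$.*

*Proof.* The values $C_k\ge f_k$ are nonincreasing, and they tend to $\limsup f_k$ when $k-m_k\to\infty$. Section 2 and Lemma 3.1 use no other property of the update. If $m_j\le\nu j$ for $j\ge k_0$, then $k_{i+1}=l_i+\lceil2\nu l_i\rceil$ satisfies $k_{i+1}-m_{k_{i+1}}\ge l_i$. Lemma 3.1 gives $C_{k_{i+1}}\le\epsilon_{i+1}$, and the proof continues from (3.3). ∎

## 4. Examples

In this section the weights are prescribed in advance, and $c$ denotes positive constants that may change from line to line. The first example shows that, unlike the $\mathbf z_k$, the iterates themselves can have infinite length.

**PROPOSITION 4.1.** *Suppose that $\delta\le1/12$ and $Q_k\ge\gamma k^p$, where $\gamma>0$ and $0<p<1$. Let $m\ge1+1/p$ be an integer and*

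$$f(y,u)=\frac{y^{2m}}{2m}+\frac{u^2}2.$$

*There is a bounded iteration with $\mathbf d_k=-\mathbf g_k$ and Armijo steps ($\mu=3$, $\rho=2$) for which $\sum\|\mathbf x_{k+1}-\mathbf x_k\|=\infty$.*

*Proof.* Take $u_0\ne0$ and $y_0>0$ with $3(2m-1)y_0^{2m-2}\le1$. Put $\phi_k=y_k^{2m}/(2m)$ and $G_k=C_k-\phi_k$. As long as (1.2) has held, $G_k\ge u_k^2/2$. Choose

$$\alpha_k=1+\min\{2,\sqrt{G_k}/|u_k|\}\in[1.7,3].$$

Then $|u_{k+1}|=\min\{2|u_k|,\sqrt{G_k}\}>0$. By the choice of $y_0$, we have $0<y_{k+1}<y_k$ and $\Delta_k:=\phi_k-\phi_{k+1}\ge\frac12\alpha_ky_k^{4m-2}$. Therefore

$$f_{k+1}+\delta\alpha_k\|\mathbf g_k\|^2\le\phi_k+\tfrac12G_k+6\delta G_k\le C_k.$$

So (1.2) holds, and the iterates stay in a bounded level set. Since $\rho\alpha_k>\mu$, the step is the Armijo step for $\bar\alpha_k=\alpha_k$.

The quantity $y_k^{2-2m}$ has bounded increments. Hence $\Delta_k\ge ck^{-2-1/(m-1)}\ge ck^{-2-p}$ for $k\ge1$. By (1.3) and $f_{k+1}\ge\phi_{k+1}$,

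$$G_{k+1}\ge(1-1/Q_{k+1})(G_k+\Delta_k).$$

Iterate this over the $\lfloor\gamma k^p/4\rfloor$ steps preceding a large index $k$. The product of the factors is at least $1/2$, so $G_k\ge ck^{-2}$. Since every $G_k$ is positive, induction gives $|u_k|\ge c/(k+1)$ for all $k$. Finally, $\|\mathbf x_{k+1}-\mathbf x_k\|\ge|u_k|$. ∎

**REMARK.** Theorem 3.2 becomes false if the directions satisfy only the direction assumption of [17], namely $\mathbf g_k^{\mathsf T}\mathbf d_k\le-c_1\|\mathbf g_k\|^2$ and $\|\mathbf d_k\|\le c_2\|\mathbf g_k\|$. To see this, add a third variable on which the function above does not depend, and give $\mathbf d_k$ the third component $\pm\|\mathbf g_k\|$. The line search is unaffected. Since $\alpha_k\|\mathbf g_k\|$ is bounded and nonsummable, the signs can be chosen so that the new variable stays bounded and crosses $[0,1]$ infinitely often.

We now show that $o(k)$ cannot be replaced by $O(k)$ in Theorem 3.2. The result includes the plain mean with the parameters $\delta=10^{-4}$ and $\sigma=0.9$ of [17].

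**THEOREM 4.2.** *Suppose that $\gamma=\liminf Q_k/k>0$, $\delta\le\gamma/100$, and $1/2<\sigma<1$. There are a nonnegative quartic polynomial on $\mathbb R^3$ and a bounded, nonconvergent iteration with $\mathbf d_k=-\mathbf g_k$ and $\alpha_k\in(0.4,4]$. Each step is a Wolfe step, and also the Armijo step for $\mu=4$, $\rho=10$, and $\bar\alpha_k=\alpha_k$.*

*Proof.* Put $\tau=\gamma/10\le0.1$. For a small parameter $s>0$, let

$$f(y,u,v)=\tfrac12\lambda_1(y)u^2+\tfrac12\lambda_2(y)v^2,\qquad\lambda_1=1+s^2(1+y)^2,\quad\lambda_2=1+(1-y)^2.$$

With $r_k=|v_k/u_k|$ and the $\lambda_i$ evaluated at $y_k$, the iteration is

$$u_{k+1}=(1-\alpha_k\lambda_1)u_k,\qquad v_{k+1}=(1-\alpha_k\lambda_2)v_k,$$

$$y_{k+1}-y_k=\alpha_ku_k^2\big[(1-y_k)r_k^2-s^2(1+y_k)\big]. \tag{4.1}$$

Thus oscillation in $u$ lowers $y$, and oscillation in $v$ raises it. Start from $y_0=0$, $r_0=s^3$, and a small $u_0>0$, to be chosen after $s$. We maintain inductively

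$$|y_k|\le3s,\qquad r_k\le4\sqrt s,\qquad0<f_k\le C_k\le s. \tag{4.2}$$

In this proof, $o(1)$ refers to $s\to0$, uniformly in $k$. Under (4.2),

$$\lambda_1=1+o(1),\quad\lambda_2=2+o(1),\quad f_k=(\tfrac12+o(1))u_k^2,\quad\mathbf g_k=u_k\big((0,1,0)^{\mathsf T}+o(1)\big).$$

*The steps.* The iteration consists of cycles. Each cycle begins with $r_k=s^3$ and has a threshold $\vartheta\in\{s^2,\sqrt s\}$. While $r_k<\vartheta$, take the *long step*

$$\alpha_k=\frac{1+t_k}{\lambda_1},\qquad t_k=\frac{\sqrt{2(1-\tau)C_k}}{|u_k|}.$$

It gives $u_{k+1}=-t_ku_k$ and $u_{k+1}^2=2(1-\tau)C_k$. When $r_k\ge\vartheta$, end the cycle with the *short step*

$$\alpha_k=\frac{1-\xi}{\lambda_2-\xi\lambda_1},\qquad\xi=\frac{s^3}{r_k}\le s.$$

It gives $r_{k+1}=s^3$, $\alpha_k=\frac12+o(1)$, and $u_{k+1}=(\frac12+o(1))u_k$.

Each short step follows a long step. Together with $C_0=f_0$ and $f_k\le C_k$, this gives

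$$(\tfrac12-o(1))(1-\tau)C_k\le u_k^2\le(2+o(1))C_k.$$

In particular, $C_k/3\le u_k^2\le3C_k$ and $0.94\le t_k\le2+o(1)$. For a long step, it follows that $\alpha_k\in[1.9,3.1]$ and

$$r_{k+1}/r_k=2+1/t_k+o(1)\in[2,4].$$

Hence $r_k\le4\vartheta$ throughout a cycle. A cycle has at least $\log_4(1/s)$ long steps, and at most $N=3\log_2(1/s)$ steps in all.

*The line search.* At every step, $\delta\alpha_k\|\mathbf g_k\|^2\le0.7\tau C_k$. A long step has $f_{k+1}=(1-\tau+o(1))C_k$, and a short step has $f_{k+1}=(\frac14+o(1))f_k$. Thus (1.2) holds. Moreover,

$$\frac{\mathbf g_{k+1}^{\mathsf T}\mathbf g_k}{\|\mathbf g_k\|^2}=\frac{u_{k+1}}{u_k}+o(1)\le\tfrac12+o(1)\le\sigma,$$

so each step is a Wolfe step. It is an Armijo step because $\mu/\rho<\alpha_k\le\mu$.

*The reference values.* For large $k$ we have $Q_{k+1}\ge\gamma k/2$. A long step has $f_{k+1}\ge(1-2\tau)C_k$, and hence $C_{k+1}\ge(1-0.4/k)C_k$. A short step has $C_{k+1}\ge(1-2/(\gamma k))C_k$. If $\log_4(1/s)\ge20/\gamma$, the $i$th short step has index at least $20i/\gamma$, so its factor is at least $1-0.1/i$. Multiplying these factors, we obtain

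$$C_k\ge ck^{-1/2},\qquad\text{and so}\qquad\sum C_k=\infty. \tag{4.3}$$

*The drift.* Choose $\bar k$ so that $Q_k\ge2N$ for $k\ge\bar k$. Then choose $u_0$ so small that $10(N+\bar k)C_0<s$. Since $C_k/8\le\alpha_ku_k^2\le10C_k$, (4.1) shows that $y$ moves by less than $s$ within any cycle, and by less than $s$ before time $\bar k$.

*Case 1.* $\vartheta=s^2$. The bracket in (4.1) is at most $-s^2/2$. Each step of the cycle therefore lowers $y$ by at least $s^2C_k/16$.

*Case 2.* $\vartheta=\sqrt s$, and the cycle begins at an index $j\ge\bar k$. By (1.3), $C_k\ge C_j/2$ during the cycle. The short step raises $y$ by at least $sC_j/32$, and each long step lowers it by at most $10s^2C_j$. Since $Ns=o(1)$, the net increase is at least $Ns^2C_j$. This is at least $s^2\sum C_k$, summed over the cycle.

Use cycles of the first kind until one ends with $y\le-s$. Then use cycles of the second kind until one ends with $y\ge s$, and repeat. The first switch occurs after time $\bar k$. Every cycle ends with $|y|\le2s$, so $|y_k|\le3s$ at all times, which completes the induction for (4.2).

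By (4.3) and the two cases, each phase ends after finitely many cycles. Thus $y_k\le-s$ infinitely often and $y_k\ge s$ infinitely often. The iterates are bounded because $|y_k|\le3s$ and $u_k^2+v_k^2\le2f_0$. ∎

This example uses the freedom that the Wolfe and Armijo rules leave in the choice of step. We have not determined whether the iterates always converge for the plain mean when $f$ is analytic, the iterates are bounded, and backtracking starts from one fixed trial step.

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] S. Arora, Z. Li, and A. Panigrahi, *Understanding gradient descent on the edge of stability in deep learning*, in Proc. ICML, 2022.

[3] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

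[4] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality*, Math. Oper. Res., 35 (2010), pp. 438–457.

[5] J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee, *Understanding optimization in deep learning with central flows*, in Proc. ICLR, 2025.

[6] L. Galli, C. Fox, W. Bartolomaeus, M. Schmidt, and H. Rauhut, *Flatland: The adventures of gradient descent with large step sizes*, arXiv:2606.06722, 2026.

[7] G. N. Grapiglia and E. W. Sachs, *A generalized worst-case complexity analysis for non-monotone line searches*, Numer. Algorithms, 87 (2021), pp. 779–796.

[8] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

[9] C. Kanzow and L. Lehmann, *Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption*, arXiv:2411.12376, 2024.

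[10] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[11] P. Liu, B. Mordukhovich, and H. Shen, *Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization*, arXiv:2612.26320, 2026.

[12] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, in Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, pp. 87–89.

[13] L. E. MacDonald and R. Vidal, *Dynamics of gradient descent with large step size near a manifold of flat minima*, arXiv:2607.08380, 2026.

[14] Y. Qian, T. Tao, S. Pan, and H. Qi, *Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems*, SIAM J. Optim., 35 (2025), pp. 1089–1109.

[15] Y. Qian, T. Tao, S. Pan, and H. Qi, *GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property*, arXiv:2504.11385, 2025.

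[16] V. B. Tadić, *Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema*, Stochastic Process. Appl., 125 (2015), pp. 1715–1755.

[17] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim., 14 (2004), pp. 1043–1056.
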